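# Sharp limits on the value of planning ahead when patrolling a border

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a patroller can gain by planning ahead in the stochastic game of Darlington, Glazebrook, Leslie, Shone and Szechtman, assuming that staying in place has no movement cost. Suppose she plans with discount factor $\beta$, while her losses are discounted by $\gamma$. For metric or squared Euclidean movement costs, the worst-case ratio of her loss to the optimal loss is exactly the larger of the horizons $1/(1-\beta)$ and $1/(1-\gamma)$ divided by the smaller. For arbitrary nonnegative movement costs and positive discount factors, the same holds with the odds $\beta/(1-\beta)$ and $\gamma/(1-\gamma)$ in place of the horizons. When movement costs are the $p$th power of a metric and $p\le2$, the worst-case ratio for a myopic patroller is exactly $1/(1-\gamma)$. For every $p>2$ this bound fails at small $\gamma$. We also find the exact worst-case relative error of Shapley's iteration started from zero. None of the bounds depends on the number of locations, the rewards or the penalties.

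## 1 Introduction

A border patrol that visits a remote crossing today must start from that crossing tomorrow. An agency can take this into account by solving a dynamic model, or it can treat each day separately. The first approach is harder, and it requires a discount factor that is rarely known accurately. It is therefore useful to know the most that planning ahead can save, and the most that a wrong discount factor can cost.

We answer both questions for the game of Darlington et al. (2022), in which one patroller pays to move between locations and a smuggler at each location chooses how much contraband to send. Those authors solve the game with the iteration of Shapley (1953). They assess their model by comparing it with a myopic patroller, who solves a normal-form game at each step. In their three examples, which have $\gamma=0.9$, a myopic patroller who accounts for movement costs loses 1.2%, 1.2% and 1.8% more than an optimal one (their Table 5). They give no bound on how large this gap can be.

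The game is related to the travelling inspector model of Filar and Schultz (1986). For repeated games with switching costs, Tsodikovich et al. (2021) bound the loss from using the same mixed action at every step. A myopic patroller does react to her position, so their bounds concern a different restriction.

Two bodies of work are closest to ours. The first studies planning with a reduced discount factor in Markov decision processes (Petrik and Scherrer, 2008; Jiang et al., 2016; Lefebvre and Durand, 2024). Its guarantees are additive. In our setting, the bound of Jiang et al. on the extra loss is $(\gamma-\beta)/(1-\gamma)$ times the range of the $\beta$-discounted value function. That range can be arbitrarily larger than the optimal loss from the starting location.

The second gives multiplicative guarantees for value iteration and receding horizon control (Lincoln and Rantzer, 2006; Grüne and Rantzer, 2008). It assumes that future losses are at most a fixed multiple of the current loss. This fails in the border game, where a step with no loss can lead to losses for ever.

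Our main contribution is a set of multiplicative guarantees that need no such assumption, together with examples showing that they cannot be improved. Provided that staying in place is free, the worst-case ratios for $\beta<\gamma$ are as follows.

| Movement costs | Planning factor | Exact worst-case ratio |
|---|---|---|
| Metric or squared Euclidean | $\beta\ge0$ | $(1-\beta)/(1-\gamma)$ |
| $p$th power of a metric, $0<p\le2$ | $\beta=0$ | $1/(1-\gamma)$ |
| Arbitrary nonnegative | $\beta>0$ | $\gamma(1-\beta)/[\beta(1-\gamma)]$ |
| Arbitrary nonnegative | $\beta=0$ | $\infty$ |

The first row covers all three examples of Darlington et al. At $\gamma=0.9$, their model can improve on myopic play by any factor below ten for such costs, and never by more than ten. This depends on the smugglers' payoffs. In general repeated games with metric switching costs, the ratio for myopic play is unbounded once $\gamma>1/2$.

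Section 2 describes the model and Section 3 establishes properties of its value function. Section 4 treats planning with the wrong discount factor, and Section 5 treats Shapley's iteration. Section 6 contains the examples that give the lower bounds, and Section 7 concludes. The longest proof is deferred to the Appendix.

## 2 Model Description

The locations are $[n]=\{1,\dots,n\}$. At each step the patroller starts at a location $s$, known to the smugglers, and chooses a location $b$ to defend. She pays $m_{s,b}\ge0$, and $b$ becomes the next state. **We assume throughout that $m_{s,s}=0$**, as in every example of Darlington et al.

At the same time, the smuggler at each location $i$ sends a quantity $a_i\in[0,1]$. He gains $r_ia_i$ if $i\ne b$, where $r_i>0$, and pays $C(a_i)$ if $i=b$. The function $C$ is increasing with $C(0)=0$. The patroller loses what the smugglers gain, in addition to her movement cost.

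If location $b$ is defended with probability $x$, its smuggler can gain
$$f_b(x)=\sup_{a\in[0,1]}\{(1-x)r_ba-xC(a)\}.$$
On $[0,1]$ this function is continuous, convex, nonnegative and nonincreasing. If $C(a)=ca$, then $f_b(x)=(r_b-(r_b+c)x)^+$, where $y^+=\max(y,0)$.

Write $\Delta([n])$ for the set of distributions on $[n]$. A *subdistribution* is a vector $\rho\ge0$ whose total mass $|\rho|$ is at most one. We write $\rho\wedge\sigma$ for the coordinatewise minimum and $e_s$ for the point mass at $s$. For a subdistribution $\rho$, let
$$F(\rho)=\sum_bf_b(\rho_b),\qquad L(s,\rho)=F(\rho)+\sum_b\rho_bm_{s,b}.$$
Unused probability can be spent on staying in place, so
$$L\big(s,\rho+(1-|\rho|)e_s\big)\le L(s,\rho).\tag{1}$$

The smugglers do not affect the transitions. Against their best response, a stationary strategy $\Pi=(\pi^1,\dots,\pi^n)$ therefore has loss
$$J^\Pi_\gamma(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tL(s_t,\pi^{s_t})\,\Big|\,s_0=s\Big].$$
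The optimal loss $W_\gamma$ is the negative of the patroller's value. By Equation (3) and Proposition 3 of Darlington et al., it is the unique solution of
$$W_\gamma(s)=\min_{\pi\in\Delta([n])}\{L(s,\pi)+\gamma\,\pi\cdot W_\gamma\}.\tag{2}$$
A stationary strategy is *$\gamma$-optimal* if it attains this minimum in every state. It is *myopic* if it is $0$-optimal.

**Definition 1.** Fix a class of movement costs and $\beta,\gamma\in[0,1)$. The *price* $P(\beta,\gamma)$ is the least constant $P$ such that
$$J_\gamma^\Pi(s)\le P\,W_\gamma(s)$$
for every game with costs in the class, every $\beta$-optimal $\Pi$ and every $s$. It is infinite if no such constant exists.

By averaging, the same bound then holds for any initial distribution.

**Definition 2.** Movement costs are *geometric* if $m_{s,b}=d(s,b)+\|y_s-y_b\|^2$, where $d$ is a pseudometric and $y_1,\dots,y_n$ are points of a Euclidean space. Either term may be identically zero.

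Darlington et al. use $|i-j|^2$ on a line and shortest-path distance on a circle. Both are geometric.

## 3 Properties of the Value Function

Fix $\beta\in[0,1)$, and put
$$w_\beta=\min_sW_\beta(s),\qquad D_\beta(s)=W_\beta(s)-w_\beta\ge0.$$
Thus $D_\beta(s)$ is the disadvantage of standing at $s$. We show that it is controlled by the loss in a single step.

### 3.1 Intersecting Two Patrols

If two mixed actions both deter the smugglers well, then so does their common part. Indeed, $f_b(\min(\rho_b,\sigma_b))$ is one of the two nonnegative numbers $f_b(\rho_b)$ and $f_b(\sigma_b)$. Hence
$$F(\rho\wedge\sigma)\le F(\rho)+F(\sigma).\tag{3}$$

**Lemma 1.** *Let $x$ minimise $W_\beta$, and let $\sigma$ be a $\beta$-optimal mixed action at $x$. For any $\rho\in\Delta([n])$, put $\tau=\rho\wedge\sigma$. Then every location $s$ satisfies*
$$(1-\beta)D_\beta(s)\le F(\rho)+\sum_b\tau_b(m_{s,b}-m_{x,b}).\tag{4}$$
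*In particular,*
$$(1-\beta)D_\beta(s)\le L(s,\rho).\tag{5}$$

*Proof of Lemma 1.* At $s$ the patroller may play $\tau+(1-|\tau|)e_s$. By (1) and (2),
$$W_\beta(s)\le F(\tau)+\sum_b\tau_bm_{s,b}+\beta w_\beta+\beta\,\tau\cdot D_\beta+\beta D_\beta(s).$$
Since $\sigma$ is optimal at $x$ and $\sigma\ge\tau$,
$$w_\beta\ge F(\sigma)+\sum_b\tau_bm_{x,b}+\beta w_\beta+\beta\,\tau\cdot D_\beta.$$
Subtracting and applying (3) gives (4). Then (5) follows from $\tau\le\rho$ and $m\ge0$. ∎

### 3.2 Geometric Movement Costs

Inequality (5) bounds the disadvantage of the location the patroller leaves. With geometric costs, the same loss also bounds the expected disadvantage of the location she reaches.

**Lemma 2.** *If the movement costs are geometric, then for all $s$ and all $\rho\in\Delta([n])$,*
$$(1-\beta)\,\rho\cdot D_\beta\le L(s,\rho).\tag{6}$$

*Proof of Lemma 2.* Let $B$ and $B'$ be independent with distribution $\rho$. With $x$ as in Lemma 1, define
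$$Y(b)=\mathbb E\,m_{B',b}-m_{x,b}.$$
The vector $\tau$ in (4) does not depend on $s$. Applying (4) at $B'$ and averaging gives
$$(1-\beta)\,\rho\cdot D_\beta\le F(\rho)+\sum_b\tau_bY(b)\le F(\rho)+\mathbb E\,Y(B)^+.$$
It remains to prove that $\mathbb E\,Y(B)^+\le\mathbb E\,m_{s,B}$. The positive part is subadditive, so we may treat the two terms in Definition 2 separately.

Suppose first that $m=d$. Since $d(x,b)+d(x,b')\ge d(b,b')$, we have
$$\big(d(b,b')-d(x,b)\big)^++\big(d(b,b')-d(x,b')\big)^+\le d(b,b').$$
Jensen's inequality, symmetry and the triangle inequality now give
$$\mathbb E\,Y(B)^+\le\mathbb E\big(d(B,B')-d(x,B)\big)^+\le\tfrac12\mathbb E\,d(B,B')\le\mathbb E\,d(s,B).$$

Suppose next that $m_{s,b}=\|y_s-y_b\|^2$. Translate the points so that $\mathbb E\,y_B=0$, and put $v=\mathbb E\|y_B\|^2$ and $q=\|y_x\|^2$. Then $Y(B)=v-q+2\langle y_x,y_B\rangle$, so
$$\mathbb E\,Y(B)=v-q,\qquad\mathbb E[Y(B)^2]\le(v-q)^2+4qv=(v+q)^2.$$
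As in the moment bound of Scarf (1958), it follows that
$$\mathbb E\,Y(B)^+=\tfrac12\big(\mathbb E\,Y(B)+\mathbb E|Y(B)|\big)\le v\le v+\|y_s\|^2=\mathbb E\,m_{s,B}.\qquad∎$$

### 3.3 Changing the Discount Factor

Fix an initial state $s$. For a stationary strategy $\Pi$, let
$$S^\Pi=\sum_{t\ge0}\gamma^t\,\mathbb E_\Pi D_\beta(s_{t+1})\ge0.$$
The next lemma is a standard telescoping argument, of the kind behind the additive bounds discussed in Section 1.

**Lemma 3.** *If $\Pi$ is $\beta$-optimal and $\Pi^*$ is $\gamma$-optimal, then*
$$J_\gamma^\Pi(s)-W_\gamma(s)\le(\gamma-\beta)\big(S^\Pi-S^{\Pi^*}\big).$$

*Proof of Lemma 3.* By (2), we have $L(z,\rho)\ge W_\beta(z)-\beta\rho\cdot W_\beta$ for every location $z$ and distribution $\rho$. Summing along the path of any stationary $\Pi'$ with weights $\gamma^t$ gives
$$J_\gamma^{\Pi'}(s)\ge W_\beta(s)+(\gamma-\beta)\Big(\frac{w_\beta}{1-\gamma}+S^{\Pi'}\Big).$$
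Equality holds for $\Pi'=\Pi$. Subtract the inequality for $\Pi'=\Pi^*$. ∎

## 4 The Value of Planning Ahead

### 4.1 Planning With the Wrong Discount Factor

**Theorem 1.** *For geometric movement costs and all $\beta,\gamma\in[0,1)$,*
$$P(\beta,\gamma)=\max\Big\{\frac{1-\beta}{1-\gamma},\ \frac{1-\gamma}{1-\beta}\Big\}.$$

**Theorem 2.** *For arbitrary nonnegative movement costs with $m_{s,s}=0$, and all $\beta,\gamma\in(0,1)$,*
$$P(\beta,\gamma)=\max\Big\{\frac{\gamma(1-\beta)}{\beta(1-\gamma)},\ \frac{\beta(1-\gamma)}{\gamma(1-\beta)}\Big\}.$$
*If exactly one of $\beta$ and $\gamma$ is zero, the price is infinite.*

*Proof of Theorems 1 and 2.* Put $K=1$ in the setting of Theorem 1, and $K=1/\gamma$ in the setting of Theorem 2 with $\beta,\gamma>0$. Every stationary strategy $\Pi'$ satisfies
$$(1-\beta)S^{\Pi'}\le K\,J^{\Pi'}_\gamma(s).\tag{7}$$
For geometric costs this follows by applying (6) at each time $t$. For arbitrary costs it follows by applying (5) at time $t+1$, and the delay of one step accounts for the factor $1/\gamma$.

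Let $\Pi$ be $\beta$-optimal. If $\beta\le\gamma$, drop $S^{\Pi^*}$ from Lemma 3 and apply (7) to $\Pi$. This gives
$$\Big(1-K\frac{\gamma-\beta}{1-\beta}\Big)J^\Pi_\gamma(s)\le W_\gamma(s).$$
If $\beta\ge\gamma$, drop $S^\Pi$ and apply (7) to $\Pi^*$. This gives
$$J^\Pi_\gamma(s)\le\Big(1-K\frac{\gamma-\beta}{1-\beta}\Big)W_\gamma(s).$$
The bracket equals $(1-\gamma)/(1-\beta)$ when $K=1$, and $\beta(1-\gamma)/[\gamma(1-\beta)]$ when $K=1/\gamma$. This proves the upper bounds.

The case $\beta=\gamma$ is trivial. In all other cases Examples 1 and 2 supply the lower bounds, using two locations and a linear cost function. ∎

With $\beta=0$, Theorem 1 is a lower bound on the loss of every patrol. Under geometric costs, no strategy can lose less than $1-\gamma$ times what a myopic strategy loses.

### 4.2 Powers of a Metric

Squared distances on a road network need not be geometric. For a myopic patroller we can handle these too, and the guarantee holds step by step.

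**Theorem 3.** *Let $m_{s,b}=d(s,b)^p$ for a metric $d$.*

*(a) Suppose $0<p\le2$. Let $\Pi$ be myopic, and let $\Pi'=(\rho^1,\dots,\rho^n)$ be any stationary strategy. Denote their paths from a common initial state by $(s_t)$ and $(z_t)$. Then for every $t\ge0$,*
$$\mathbb E\,L(s_t,\pi^{s_t})\le\sum_{j=0}^t\mathbb E\,L(z_j,\rho^{z_j}).\tag{8}$$
*The price for this class is $P(0,\gamma)=1/(1-\gamma)$.*

*(b) For each $p>2$, we have $P(0,\gamma)>1/(1-\gamma)$ for all sufficiently small $\gamma>0$, even with three locations on a line.*

For the proof, define
$$h(s,\rho)=\min_{0\le\tau\le\rho}L(s,\tau),\qquad\Lambda(s)=\max_{z\in[n],\ \rho\in\Delta([n])}\big(h(s,\rho)-L(z,\rho)\big)^+.$$
The quantity $\Lambda(s)$ bounds the extra loss of a patroller at $s$ who copies the best part of another patroller's action.

**Lemma 4.** *Suppose that $m$ is the square of a metric and that $\pi$ minimises $L(s,\cdot)$ over $\Delta([n])$. Then every subdistribution $\sigma$ satisfies*
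$$\sum_i(\pi_i-\sigma_i)^+\Lambda(i)\le L(s,\sigma).$$

Lemma 4 is proved in the Appendix.

*Proof of Theorem 3.* If $p\le2$, then $d^{p/2}$ is a metric, so Lemma 4 applies. Let $p_t$ and $q_t$ be the distributions of $s_t$ and $z_t$. Choose a maximal coupling $\Gamma_t$ of them, so that
$$\sum_{z\ne s}\Gamma_t(s,z)=(p_t(s)-q_t(s))^+.$$
Put
$$\Psi_t=\sum_s(p_t(s)-q_t(s))^+\Lambda(s),\qquad H_t=\sum_{s,z}\Gamma_t(s,z)\,h(s,\rho^z).$$
We have $h(s,\rho^z)\le L(z,\rho^z)+\Lambda(s)$, and the term $\Lambda(s)$ is not needed when $s=z$. Therefore
$$H_t\le\mathbb E\,L(z_t,\rho^{z_t})+\Psi_t.$$

Next, apply Lemma 4 to a vector $\sigma\le\rho^z$ attaining $h(s,\rho^z)$. Since $\Lambda\ge0$, this gives $(\pi^s-\rho^z)^+\cdot\Lambda\le h(s,\rho^z)$. Also, coordinatewise,
$$(p_{t+1}-q_{t+1})^+\le\sum_{s,z}\Gamma_t(s,z)(\pi^s-\rho^z)^+.$$
Hence $\Psi_{t+1}\le H_t$. As $\Psi_0=0$, induction shows that $H_t$ is at most the right side of (8). By (1) and myopia, $L(s,\pi^s)\le h(s,\rho^z)$, so the left side of (8) is at most $H_t$.

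Multiplying (8) by $\gamma^t$ and summing gives $J_\gamma^\Pi\le J_\gamma^{\Pi'}/(1-\gamma)$. Take $\Pi'$ to be $\gamma$-optimal. Example 1 gives the matching lower bound, and Example 3 proves (b). ∎

## 5 Convergence of Shapley's Iteration

When its inner optimisation is solved exactly, Algorithm 2 of Darlington et al. computes, up to sign,
$$W^0=0,\qquad W^{k+1}(s)=\min_{\pi\in\Delta([n])}\{L(s,\pi)+\gamma\,\pi\cdot W^k\}.$$
The usual contraction argument bounds the error by $\gamma^k\max_zW_\gamma(z)$. This gives no relative accuracy at locations where the loss is small. Lemma 1 provides relative accuracy at every location.

**Theorem 4.** *Let $\gamma\in(0,1)$ and $k\ge1$. For arbitrary nonnegative movement costs with $m_{s,s}=0$, every location $s$ satisfies*
$$0\le W_\gamma(s)-W^k(s)\le\big(\gamma^k+k(1-\gamma)\gamma^{k-1}\big)W_\gamma(s).$$
*For every $\gamma$ and $k$ the coefficient is best possible, even with two locations and a linear cost function.*

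*Proof of Theorem 4.* The first inequality holds because the iteration is monotone and $W_\gamma\ge0$. Since $w_\gamma\le W_\gamma(s)$, the second follows from
$$W^k(s)\ge(1-\gamma^k)W_\gamma(s)-k(1-\gamma)\gamma^{k-1}w_\gamma,$$
which we prove by induction. It is trivial for $k=0$. Let $\pi$ attain the minimum defining $W^{k+1}(s)$. We split the one-step loss into two parts, following Lincoln and Rantzer (2006), and bound them by (5) and (2):
$$\begin{aligned}
W^{k+1}(s)&\ge\gamma^kL(s,\pi)+(1-\gamma^k)\big(L(s,\pi)+\gamma\,\pi\cdot W_\gamma\big)-k(1-\gamma)\gamma^kw_\gamma\\
&\ge\gamma^k(1-\gamma)\big(W_\gamma(s)-w_\gamma\big)+(1-\gamma^k)W_\gamma(s)-k(1-\gamma)\gamma^kw_\gamma\\
&=(1-\gamma^{k+1})W_\gamma(s)-(k+1)(1-\gamma)\gamma^kw_\gamma.
\end{aligned}$$
Example 2 shows that the coefficient cannot be reduced. ∎

At $\gamma=0.9$, for instance, 64 iterations give every state value to within 1% on every such border. On some borders 63 iterations do not.

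## 6 Examples

The first three examples complete the proofs above. The fourth shows that the form of the smugglers' payoffs matters.

### 6.1 Example 1: Two Locations at Unit Distance

Take $m_{1,2}=m_{2,1}=1$, $r_1=r$, $r_2=\varepsilon$ and $C(a)=\varepsilon a$. These movement costs are both metric and squared Euclidean, and they are the $p$th power of a metric for every $p$.

We have $|F(\pi)-r\pi_2|\le\varepsilon$ for every distribution $\pi$. As $\varepsilon\to0$, the one-step losses therefore converge uniformly to those of the problem with $F(\pi)=r\pi_2$.

Consider that limiting problem with a discount factor $\alpha$ such that $r\ne1-\alpha$. It has a unique optimal strategy. At location 1 the patroller stays and loses nothing. At location 2 she stays if $r<1-\alpha$, losing $r$ per step. Otherwise she moves, losing 1 in total.

Values converge as $\varepsilon\to0$, so by (2) every limit point of $\alpha$-optimal strategies is this strategy. Losses under discount factor $\gamma$ are continuous in the strategy, so they converge too. For any $\beta$-optimal strategies $\Pi$, we obtain
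$$\frac{J_\gamma^\Pi(2)}{W_\gamma(2)}\longrightarrow
\begin{cases}
r/(1-\gamma)&\text{if }1-\gamma<r<1-\beta,\\
(1-\gamma)/r&\text{if }1-\beta<r<1-\gamma.
\end{cases}$$
Letting $r\to1-\beta$ gives the lower bounds in Theorems 1 and 3(a).

Both losses from location 1 tend to zero. These bounds are therefore also sharp for the uniform initial distribution used by Darlington et al.

### 6.2 Example 2: A Costly Return Journey

Take $C(a)=a$, $r_1=r$ and $r_2=\varepsilon<\min(r,1/r)$. Let
$$m_{1,2}=0,\qquad m_{2,1}=1+r+\frac{r}{1-\max(\beta,\gamma)},\qquad u=\frac{\varepsilon}{1+\varepsilon}.$$
From location 1, the action $(1-u,u)$ has zero immediate loss, but it may leave the patroller at location 2.

Let $\alpha\in\{\beta,\gamma\}$, and let $U$ be $W_\alpha$ or a Shapley iterate for discount factor $\alpha$. Staying at location 2 costs $r$ per step, so $U(2)\le r/(1-\alpha)$. Returning with probability $x$ raises $L(2,\pi)+\alpha\,\pi\cdot U$ by at least
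$$x\big(m_{2,1}-1-r-\alpha U(2)\big),$$
which is positive if $x>0$. Hence the patroller never returns, and $W_\alpha(2)=r/(1-\alpha)$. Staying at location 1 costs $\varepsilon$ per step, so $U(1)\le U(2)$ and $U(1)\le\varepsilon/(1-\alpha)$.

At location 1, moving with probability $q\le u$ gives
$$L(1,\pi)+\alpha\,\pi\cdot U=\varepsilon+\alpha U(1)-q\big[1+\varepsilon-\alpha(U(2)-U(1))\big].\tag{9}$$
Any $q>u$ is no better than $u$, and is strictly worse if $\alpha(U(2)-U(1))>0$.

Write $\Omega(\alpha)=\alpha/(1-\alpha)$. For $\beta>0$ and small $\varepsilon$, the unique $\beta$-optimal choice is $q=u$ if $r\Omega(\beta)<1$, and $q=0$ if $r\Omega(\beta)>1$. Under discount factor $\gamma$, these two choices lose respectively
$$\frac{\gamma ur}{(1-\gamma)(1-\gamma+\gamma u)}\qquad\text{and}\qquad\frac{\varepsilon}{1-\gamma}$$
from location 1. The first divided by the second tends to $r\Omega(\gamma)$ as $\varepsilon\to0$.

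For $\beta,\gamma>0$, letting $r\to1/\Omega(\beta)$ from below gives $P\ge\Omega(\gamma)/\Omega(\beta)$. Approaching from above gives $P\ge\Omega(\beta)/\Omega(\gamma)$.

If $\beta=0<\gamma$, every myopic strategy has $q\ge u$, so $P\ge r\Omega(\gamma)$ for every $r$. If $\gamma=0<\beta$, take $r\Omega(\beta)>1$. Then $J_0^\Pi(1)=\varepsilon$ while $W_0(1)=0$. This completes Theorem 2.

Finally, take $\beta=\gamma$ and $r\Omega(\gamma)<1$. By (9), $q=u$ is optimal in every Shapley iteration, so
$$W^k(1)=r\sum_{t<k}\gamma^t\big(1-(1-u)^t\big).$$
The value $W_\gamma(1)$ is the corresponding infinite sum. Divide both by $u$ and let $\varepsilon\to0$. By dominated convergence,
$$\frac{W_\gamma(1)-W^k(1)}{W_\gamma(1)}\longrightarrow\frac{\sum_{t\ge k}t\gamma^t}{\sum_{t\ge0}t\gamma^t}=\gamma^k+k(1-\gamma)\gamma^{k-1}.$$
This completes Theorem 4.

### 6.3 Example 3: Linear Border With Superquadratic Movement Costs

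Fix $p>2$. Place locations 1, 2 and 3 at the points $-u$, $0$ and $1$, and let movement cost be distance to the power $p$. Take $u>0$ small enough that $(1+u)^p\le(1-u)/u$. Let $C(a)=(1-u)a$ and
$$r_1=(1-u)^2/u,\qquad r_2=\varepsilon,\qquad r_3=u.$$
Then $f_1(x)=\frac{1-u}{u}(1-u-x)^+$ and $f_3(x)=(u-x)^+$. Also $f_2(x)=0$ for $x\ge\delta=\varepsilon/(\varepsilon+1-u)$. Take $\varepsilon$ small enough that $\delta<u$.

At location 2, the actions
$$\pi=(1-u,\ \delta,\ u-\delta)\qquad\text{and}\qquad\rho=(1-u,\ u,\ 0)$$
both minimise each term $f_b(x)+xm_{2,b}$ separately. Both are therefore myopic, and $W_0(2)=u+(1-u)u^p$. At location 3, the term $b=1$ alone gives $W_0(3)\ge(1-u)(1+u)^p$. Hence
$$u\big(W_0(3)-W_0(2)\big)-W_0(2)\ge u(1+u)\big[(1-u)(1+u)^{p-1}-1-(1-u)u^{p-1}\big].$$
The right side is $(p-2)u^2+o(u^2)$. We can thus fix $u$, and then $\varepsilon$, so that
$$\eta=(u-\delta)\big(W_0(3)-W_0(2)\big)-W_0(2)>0.$$

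Let $\Pi$ and $\Pi'$ be myopic strategies that play $\pi$ and $\rho$ at location 2. As $\gamma\to0$, we have $J_\gamma^\Pi(2)=W_0(2)+\gamma\,\pi\cdot W_0+O(\gamma^2)$, and similarly for $\Pi'$. Therefore
$$(1-\gamma)J_\gamma^\Pi(2)-W_\gamma(2)\ge(1-\gamma)J_\gamma^\Pi(2)-J_\gamma^{\Pi'}(2)=\eta\gamma+O(\gamma^2).$$
This is positive for small $\gamma>0$, which proves Theorem 3(b).

### 6.4 Example 4: A General Game With Switching Costs

We now replace the smugglers by the opponent in a general matrix game, keeping metric movement costs. Fix $\gamma\in(1/2,1)$. Choose $\lambda$ with $1/\gamma<\lambda<2$, and an integer $R$ with $2(1-1/R)>\lambda$.

The locations are the vertices of a complete $R$-ary tree of depth $T$. Edges from depth $j$ to depth $j+1$ have length $\lambda^j$, and $m$ is the tree metric. For each internal vertex $v$, let $\sigma^v$ be uniform on its children. Let $Z$ be the convex hull of these distributions, and set
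$$F(\pi)=M\min_{\sigma\in Z}\|\pi-\sigma\|_1,$$
where $M$ exceeds the diameter of the tree. This function is nonnegative, convex and piecewise linear, so it is the worst-case loss in a finite matrix game. By the choice of $M$, every myopic action lies in $Z$.

At an internal vertex $x$ of depth $j$, the action $\sigma^x$ costs $\lambda^j$. If $v$ is a proper descendant of $x$, then $\sigma^v$ costs more.

If $v$ lies outside the subtree of $x$, then at least $R-1$ of its children are reached by climbing to some depth $i<j$ and then descending. Since $\lambda<2$, each is at distance at least
$$\lambda^i+\sum_{l=i}^{j-1}\lambda^l\ge2\lambda^{j-1}.$$
So $\sigma^v$ costs at least $2(1-1/R)\lambda^{j-1}>\lambda^j$.

A myopic player starting at the root therefore descends at every step, and loses at least $\sum_{t<T}(\gamma\lambda)^t$. Playing $\sigma^{\mathrm{root}}$ for ever loses at most $2/(1-\gamma)$. The ratio is unbounded as $T\to\infty$.

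## 7 Conclusion

For the border game in which staying in place is free, we have found the exact price of planning with the wrong discount factor, both for geometric and for arbitrary movement costs. We have also found the exact worst-case relative error of Shapley's iteration. The quadratic cost used by Darlington et al. is the largest power of distance for which myopic play has price $1/(1-\gamma)$ at every $\gamma$.

The upper bounds in Theorems 1, 2 and 4 use only that $F$ is continuous, nonnegative, nonincreasing and satisfies (3). They therefore also hold when penalties vary by location, or when the smugglers can use only a limited number of locations at each step.

Two questions remain open here. We do not know whether Theorem 1 extends to squares of arbitrary metrics when $\beta>0$. Theorem 4 concerns values only, and we have not determined the worst-case loss of the strategy obtained after $k$ iterations.

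## Appendix

### A.1 An Inequality for Squared Metrics

**Lemma 5.** *Let $m=d^2$ for a metric $d$, and fix a location $s$. Let $\mu,\kappa\ge0$ be vectors with $|\mu|+|\kappa|=1$, and define*
$$G(i,z)=\sum_b\kappa_b(m_{i,b}-m_{z,b})^++\sum_j\mu_j(m_{s,j}-m_{z,j})^+.$$
*Then for any locations $z_1,\dots,z_n$,*
$$\sum_i\mu_iG(i,z_i)\le\sum_b(\mu_b+\kappa_b)m_{s,b}.$$

*Proof.* Put $q=|\kappa|$. The case $q=0$ is immediate. Otherwise, both sides are affine in $\kappa$ for fixed $\mu$ and $z_i$, so we may assume $\kappa=qe_b$. Write
$$X=d(s,b),\quad\ell_j=d(s,j),\quad x_j=d(j,b),\quad y_i=d(z_i,b),\quad v_{ij}=d(z_i,j),$$
and put $Q=\sum_j\mu_j\ell_j^2$. We must show that
$$q\sum_i\mu_i(x_i^2-y_i^2)^++\sum_{i,j}\mu_i\mu_j(\ell_j^2-v_{ij}^2)^+\le Q+qX^2.\tag{10}$$

Let $A=\{i:x_i>y_i\}$, $u=\sum_{i\in A}\mu_i$ and $Q_A=\sum_{j\in A}\mu_j\ell_j^2$. If $u=0$, the left side of (10) is at most $Q$. Suppose that $u>0$, and put
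$$B_j=(q+u)\big(\ell_j^2+qX^2/u\big).$$
The triangle inequality gives $x_j\le\ell_j+X$ and $x_j\le y_i+v_{ij}$. By the Cauchy–Schwarz inequality, these imply
$$qx_j^2\le B_j,\qquad qy_i^2+uv_{ij}^2\ge\frac{qu}{q+u}x_j^2.\tag{11}$$

We claim that for all $i$ and $j$,
$$qx_j^2-qy_i^2+u(\ell_j^2-v_{ij}^2)^+\le B_j.\tag{12}$$
If $\ell_j\le v_{ij}$, this follows from the first inequality in (11). Otherwise, by (11) and $(q+u)\ell_j^2\le B_j$, the left side is at most
$$\frac{q^2x_j^2}{q+u}+u\ell_j^2\le\frac{qB_j}{q+u}+\frac{uB_j}{q+u}=B_j.$$

Multiply (12) by $\mu_i\mu_j/u$ and sum over $i,j\in A$. This gives
$$q\sum_{i\in A}\mu_i(x_i^2-y_i^2)+\sum_{i,j\in A}\mu_i\mu_j(\ell_j^2-v_{ij}^2)^+\le(q+u)(Q_A+qX^2).$$
The remaining pairs $(i,j)$ in (10) contribute at most $(|\mu|-u)Q_A+|\mu|(Q-Q_A)$. Adding the two bounds and using $q+u\le q+|\mu|=1$ proves (10). ∎

### A.2 Proof of Lemma 4

*Proof.* By (1), $\pi$ also minimises the convex function $L(s,\cdot)$ over $\{\tau\in[0,1]^n:|\tau|\le1\}$. The constraint $|\tau|\le1$ is strictly feasible, so it has a Lagrange multiplier $\theta\ge0$. Since $L$ is separable,
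$$g_b(x):=f_b(x)-f_b(\pi_b)+(x-\pi_b)(m_{s,b}+\theta)\ge0$$
for all $b$ and all $x\in[0,1]$.

Let $\kappa=\pi\wedge\sigma$, $\mu=\pi-\kappa$, $\nu=\sigma-\kappa$ and $\omega=\kappa+\mu+\nu$, so that $\omega_b=\max(\pi_b,\sigma_b)$. Define
$$N_b=f_b(\omega_b)+g_b(\kappa_b)+\nu_bm_{s,b}\ge0,\qquad N=\sum_bN_b.$$
Checking the cases $\sigma_b<\pi_b$ and $\sigma_b\ge\pi_b$ separately gives $f_b(\sigma_b)+\sigma_bm_{s,b}=N_b+\mu_b\theta+\pi_bm_{s,b}$. Therefore
$$L(s,\sigma)=N+|\mu|\theta+\sum_b\pi_bm_{s,b}.\tag{13}$$

Now fix locations $i,z$ and a distribution $\rho$, and put $\tau=\rho\wedge\kappa$. We claim that for each $b$,
$$f_b(\tau_b)-f_b(\rho_b)-(\rho_b-\tau_b)m_{z,b}\le N_b+\rho_b\theta+\mu_b(m_{s,b}-m_{z,b})^+.\tag{14}$$
If $\rho_b\le\kappa_b$, the left side is zero. Otherwise $\tau_b=\kappa_b$, and we set $x=\min(\rho_b,\omega_b)$. Nonnegativity of $f_b$ gives $f_b(\rho_b)\ge f_b(x)-f_b(\omega_b)$. Also, since $g_b(x)\ge0$,
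$$f_b(\kappa_b)-f_b(x)\le g_b(\kappa_b)+(x-\kappa_b)(m_{s,b}+\theta).$$
The left side of (14) is thus at most
$$f_b(\omega_b)+g_b(\kappa_b)+(x-\kappa_b)(\theta+m_{s,b}-m_{z,b}).$$
This proves (14), because $0\le x-\kappa_b\le\min(\rho_b,\mu_b+\nu_b)$.

Sum (14) over $b$ and add the inequality
$$\sum_b\tau_b(m_{i,b}-m_{z,b})\le\sum_b\kappa_b(m_{i,b}-m_{z,b})^+.$$
With $G$ as in Lemma 5, the result is
$$h(i,\rho)-L(z,\rho)\le L(i,\tau)-L(z,\rho)\le N+\theta+G(i,z).$$
The right side is nonnegative. Hence $\Lambda(i)\le N+\theta+G(i,z_i)$, where $z_i$ maximises $G(i,\cdot)$. Since $|\mu|+|\kappa|=|\pi|=1$, Lemma 5 and (13) give
$$\sum_i\mu_i\Lambda(i)\le|\mu|N+|\mu|\theta+\sum_b\pi_bm_{s,b}\le L(s,\sigma).\qquad∎$$
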